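\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Bin}{Bin}

\title{The Optimal Accuracy of Discretized Sketches\\ of Subadditive Stochastic Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic valuation assigns to a set of items the expectation of a function $f$ of their independent random values. A discretized sketch keeps $f$ and replaces each value distribution by one with at most $s$ atoms. We study the best worst-case approximation factor of such sketches on sets of at most $k$ items, for large $k$ and ground sets of unrestricted size. The function $f$ is normalized, monotone and subadditive, and has degree $d$, meaning that $f(\theta x)\le\theta^d f(x)$ for $\theta\in(0,1]$. For $C\log k\le s\le k^{1/5}$, the optimal factor is $1+\Theta((\log k/s)^d)$ for each fixed $0<d<1$, and $1+\Theta((\log k/s)^2)$ for $d=1$. Without homogeneity ($d=0$) there is a threshold at $2$: every fixed factor above $2$ takes $\Theta(\log k)$ atoms, and every fixed factor in $(1,2)$ takes $\Theta(\sqrt k)$ atoms. The upper bounds process each item separately and improve on the factor of at least $4$ with $O(k\log k)$ atoms obtained by Vojnovi\'c and Wang. The lower bounds hold even if the discrete distributions are chosen jointly, with full knowledge of the instance.
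\end{abstract}

\section{Introduction}

A platform that assembles teams, recommends products or shortlists bidders has to value sets of items before the items' values are known. A standard model gives item $i$ an independent random value $X_i$ and values a set $S$ at
\[
u(S)=\E[f(X_S)],
\]
where $X_S$ is the vector of values with the coordinates outside $S$ set to zero. When many sets are to be compared, it is useful to compress each distribution once and to answer all queries from the compressed distributions.

Vojnovi\'c and Wang \cite{VW} showed that this is possible for monotone subadditive or submodular $f$ under a condition that they call weak homogeneity, which has a degree $d>0$ and a tolerance $\eta\ge1$. For distributions without large atoms, they obtain a factor arbitrarily close to $4\eta$ on all sets of at most $k$ items, using $O(d^{-1}k\log k)$ atoms per item. They leave open the trade-off between accuracy and sketch size. They also show by an example that their truncation step suffers when $d$ is small, which raises the question of whether the degree limits every discretization or only theirs.

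We answer both questions for subadditive functions. Table~\ref{tab} gives the optimal factor with $s$ atoms per item. The role of the degree depends on the accuracy required. For a fixed factor $\alpha>2$ the degree is irrelevant, and $\Theta(\log k)$ atoms are necessary and sufficient. For a fixed $\alpha\in(1,2)$ and small $d>0$, the number of atoms needed for large $k$ is
\[
(\alpha-1)^{-1/d}\log k,
\]
up to a factor $O(1/d)$ in either direction. It is therefore exponential in $1/d$, and at $d=0$ it becomes $\Theta(\sqrt k)$. At the other end, the exponent of the error jumps from just below $1$ to $2$ when $d$ reaches $1$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Degree & Support size & Optimal factor\\
\hline
$d=1$ & $C\ln k\le s\le k^{1/5}$ & $1+\Theta((\ln k/s)^2)$\\
fixed $0<d<1$ & $C\ln k\le s\le k^{1/3}$ & $1+\Theta((\ln k/s)^d)$\\
$d=0$ & $C\ln k\le s=o(\sqrt k)$ & $2\pm o(1)$\\
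$d=0$ & $C\sqrt k\le s\le k^{3/2}$ & $1+\Theta(\sqrt k/s)$\\
any $d\in[0,1]$ & $s=o(\ln k)$ & unbounded\\
\hline
\end{tabular}
\caption{Worst case over normalized monotone subadditive functions of degree $d$, value distributions and ground sets, as $k\to\infty$.}\label{tab}
\end{table}

The main lower bound uses one symmetric function and identically distributed items. We build a subadditive function that compares the empirical tail of its input with a smooth reference curve. Under the true distribution, adding a $\delta$ fraction of items carries the whole empirical tail across that curve, and the value rises by a factor of about $1+\delta^d$. Under a distribution with few atoms, the empirical tail is a staircase. Only a small part of a staircase can cross a smooth curve at once, so the sketch misses the rise.

\subsection{Related Work}

The closest work is \cite{VW}, from which we take the model, the notion of degree, and the plan of treating the upper tail separately from the rest of a distribution. Rule C below is their exponential binning, with the bin ratio decoupled from the tail probability. Related discretizations are used in approximation schemes for the expected maximum \cite{MNPR} and for the expected sum of the largest values \cite{Liu}. These address specific objectives and also compress the tail while preserving its mean. Test scores \cite{KR,SVY} are another kind of per-item summary, and \cite{SVY} derives from them an $O(\log k)$-approximate sketch under an extended diminishing returns condition. We know of no earlier lower bound on the support size in the model of \cite{VW}. Lower bounds for sketching arbitrary set functions \cite{GHIM,BDFKNR} concern a different model.

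Several of our tools are known. Rounding to a grid of quantiles is used for testing and learning Boolean functions in \cite{HY}. Monotonicity is combined with information distances between product distributions in the sample complexity bounds of \cite{GHTZ}. Both works treat bounded functions and additive error. To get relative error for unbounded functions we adapt the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}. The quadratic gain from rounding to conditional means is classical in quantization \cite{GL}. Finally, monotone functions whose nonzero values lie in $[1,2]$ are a familiar source of hard subadditive instances \cite{DNS}. Our construction extends this device to positive degree.

\subsection{Organization of the Paper}

Section~\ref{sec:problem} defines the problem and states the main theorem. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:trade} combines them, and Section~\ref{sec:conc} concludes. The remaining proofs are in the appendix.

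\section{Problem Formulation}\label{sec:problem}

An \emph{instance} consists of a Borel function $f:\R_+^n\to\R_+$ and independent nonnegative random variables $X_1,\dots,X_n$. We write $f_i(z)=f(ze_i)$ and assume that $\E f_i(X_i)<\infty$ for all $i$. Let $\cF_k=\{S\subseteq[n]:|S|\le k\}$, where $k\ge2$.

An \emph{$s$-sketch} consists of independent nonnegative variables $Y_1,\dots,Y_n$, each taking at most $s$ values. It defines $v(S)=\E f(Y_S)$. Its \emph{factor} is the least $\alpha$ such that, for some $\lambda>0$,
\[
\lambda v(S)\le u(S)\le\alpha\lambda v(S)\qquad\text{for all }S\in\cF_k .
\]
The scale $\lambda$ is also implicit in the factor $4\eta$ of \cite{VW}. If the factor is finite and $S,T\in\cF_k$ have positive value, then
\begin{equation}\label{eq:two}
\alpha\ \ge\ \frac{u(T)}{u(S)}\cdot\frac{v(S)}{v(T)}.
\end{equation}

\subsection{Background on Function Classes}

For $d\in[0,1]$, let $\cC_d$ be the class of monotone functions $f$ with $f(0)=0$ that satisfy
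\[
f(x+y)\le f(x)+f(y),\qquad f(\theta x)\le\theta^df(x)\qquad(x,y\in\R_+^n,\ 0<\theta\le1).
\]
The classes shrink as $d$ grows, and $\cC_0$ contains all normalized monotone subadditive functions. Weak homogeneity with tolerance $\eta$ additionally requires $f(\theta x)\ge\theta f(x)/\eta$. This always holds with $\eta=2$ for monotone subadditive functions \cite{VW}. Thus $\cC_d$ consists of the normalized subadditive functions of degree $d$ considered there, with any tolerance.

Functions in $\cC_1$ are positively homogeneous, and hence convex. Indeed, for $\theta\in(0,1]$ and an integer $m\ge1/\theta$, the degree condition and subadditivity give $f(\theta x)\ge m\theta f(x/m)\ge\theta f(x)$.

\subsection{Main Result}

Let $\alpha_d(k,s)$ be the supremum, over all $n$ and all instances with $f\in\cC_d$, of the infimum of the factors of $s$-sketches. The sketch may depend on the entire instance.

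\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $k$.
\begin{enumerate}
\item[(a)] If $C\ln k\le s\le k^{1/5}$, then $c(\ln k/s)^2\le\alpha_1(k,s)-1\le C(\ln k/s)^2$.
\item[(b)] If $0<d<1$ and $C\ln k\le s\le k^{1/3}$, then $c_d(\ln k/s)^d\le\alpha_d(k,s)-1\le C(\ln k/s)^d$. Here $c_d>0$ and the threshold on $k$ depend on $d$, and both can be chosen uniformly for $d\le1/2$.
\item[(c)] $\alpha_0(k,s)\ge2-C(s/\sqrt k)^{1/2}$ for all $s$, and $\alpha_0(k,s)\le2+C/k$ for $s\ge C\ln k$.
\item[(d)] If $C\sqrt k\le s\le k^{3/2}$, then $c\sqrt k/s\le\alpha_0(k,s)-1\le C\sqrt k/s$.
\item[(e)] $\alpha_d(k,s)\ge\frac14k^{1/(48s)}$ for all $d\in[0,1]$ and all $s$.
\end{enumerate}
\end{theorem}

Let $s_d(k,\alpha)$ be the least $s$ with $\alpha_d(k,s)\le\alpha$.

\begin{corollary}\label{cor:main}
Fix $\alpha$ and let $k\to\infty$. If $\alpha>2$, then $s_d(k,\alpha)=\Theta(\log k)$, uniformly in $d\in[0,1]$. If $1<\alpha<2$, then $s_0(k,\alpha)=\Theta(\sqrt k)$. Moreover, for $1<\alpha<2$, $0<d\le d_0(\alpha)$ and $k\ge k_0(d,\alpha)$,
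\[
c\,d\,(\alpha-1)^{-1/d}\ln k\ \le\ s_d(k,\alpha)\ \le\ C\,d^{-1}(\alpha-1)^{-1/d}\ln k,
\]
where $c,C>0$ are absolute constants.
\end{corollary}

\section{Algorithm and Approximation Guarantees}\label{sec:alg}

\subsection{Algorithm}

The algorithm treats each item separately. Define the upper quantile function
\[
q_i(p)=\inf\{x\ge0:\Pr(X_i>x)\le p\},\qquad 0<p\le1 .
\]
It is nonincreasing and $q_i(1)=0$. We may take $X_i=q_i(U_i)$, with $U_1,\dots,U_n$ independent and uniform on $(0,1)$. Working with $U_i$ removes the need for any assumption on atoms. Put $p_0=k^{-2}$ and $\tau_i=q_i(p_0)$. The event $U_i\le p_0$ is the \emph{tail}, and its complement is the \emph{body}.

\textbf{The tail.} Let $H_i=\E[f_i(X_i)\mid U_i\le p_0]$. Choose points $y^-,y^+$ with $f_i(y^-)\le H_i\le f_i(y^+)$. On the tail, $Y_i$ takes these two values, with probabilities chosen so that the conditional mean of $f_i(Y_i)$ is $H_i$.

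\textbf{The body.} On the body, $Y_i$ is given by one of four rules. Rules C and D use a parameter $\gamma\in(0,1]$.
\begin{enumerate}
\item[A.] Let $p_j=1-(1-p_0)^{2^j}$, and let $J$ be least with $p_J\ge1-p_0$. Output $q_i(p_j)$ if $U_i\in(p_{j-1},p_j]$ with $j\le J$, and output $0$ if $U_i>p_J$.
\item[B.] Given an integer $m\ge26\sqrt k$, choose $p_0<p_1<\dots<p_{2m}=1$ with $p_j-p_{j-1}$ proportional to $\min\{j,2m+1-j\}^3$. Output $q_i(p_j)$ if $U_i\in(p_{j-1},p_j]$.
\item[C.] Let $J=\lceil4\ln k/(d\ln(1+\gamma))\rceil$. Round $X_i$ down to $\{0\}\cup\{\tau_i(1+\gamma)^{-j}:0\le j\le J\}$.
\item[D.] Take $J$ as in rule C with $d=1$. Cut $(p_0,1)$ at the points $p_0(1+\gamma)^j$, $j\ge1$, and at the points $\Pr(X_i>\tau_i(1+\gamma)^{-j})$, $0\le j\le J$. Output the average of $q_i$ over the interval that contains $U_i$.
\end{enumerate}

\subsection{Approximation Guarantees}

\begin{theorem}\label{thm:upper}
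The algorithm returns a sketch with factor at most $\rho\,(1-1/k)^{-3}$, where $\rho$ and the support size are as follows.
\begin{center}\upshape
\begin{tabular}{llll}
\hline
Rule & Class & Support size at most & $\rho$\\
\hline
A & $\cC_0$ & $O(\log k)$ & $2$\\
B & $\cC_0$ & $2m+2$ & $1+26\sqrt k/m$\\
C & $\cC_d$, $d>0$ & $8\ln k/(d\gamma)+5$ & $1+\gamma^d$\\
D & $\cC_1$ & $O(\gamma^{-1}\log k)$ & $1+\gamma^2$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

The analysis of rules A and B uses subadditivity only in the form $f(x\vee y)\le f(x)+f(y)$. These two guarantees therefore also hold for normalized monotone submodular functions.

\textbf{Proof of Theorem~\ref{thm:upper}.} Let $Z_i$ equal $X_i$ on the tail and $Y_i$ on the body, and put $w(S)=\E f(Z_S)$. The first lemma shows that compressing the tail costs almost nothing. This is the step at which the analysis of \cite{VW} loses its factor $4$.

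\begin{lemma}\label{lem:tail}
For $S\in\cF_k$, we have $(1-1/k)\,v(S)\le w(S)\le v(S)/(1-1/k)$.
\end{lemma}

\begin{lemma}\label{lem:body}
For each rule and each $S\in\cF_k$, we have $w(S)\le u(S)\le\rho\,w(S)/(1-1/k)$.
\end{lemma}

For rule B, the bins are chosen so that rounding up and rounding down are within Hellinger distance $O(1/m)$ per item. To turn this into a relative error we need a second moment, which $f(X_S)$ may not have. It does have one after its largest single contribution $f^*(x)=\max_if_i(x_i)$ is subtracted.

\begin{lemma}\label{lem:moment}
For $f\in\cC_0$ and any independent nonnegative $V_1,\dots,V_n$,
\[
\E\big[(f(V_S)-f^*(V_S))^2\big]\le4\,(\E f(V_S))^2 .
\]
\end{lemma}

Lemmas~\ref{lem:tail} and~\ref{lem:body} give $(1-1/k)v\le u\le\rho(1-1/k)^{-2}v$ on $\cF_k$. The support sizes follow by counting bins, using $J\le\lceil\log_2(2k^2\ln k)\rceil$ for rule A and $\ln(1+\gamma)\ge\gamma/2$ for rules C and D. \qed

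\section{Lower Bounds}\label{sec:lower}

\subsection{Functions of Degree Below One}

\begin{theorem}\label{thm:lower}
Let $0\le d<1$, $L\ge2$, $0<\zeta\le1$ and $0<\delta\le1/2$, with $\delta k$ an integer. Suppose that
\begin{equation}\label{eq:cond}
e^{L/2}\le\frac{\zeta\delta\sqrt k}{200}\qquad\text{and}\qquad s\le\frac{\zeta L}{50\delta}.
\end{equation}
Put $\epsilon=(2-2^d)(\delta/12)^d$ and $M=\lceil20s/\zeta\rceil$. There are a symmetric $f\in\cC_d$ and $n=k2^M$ items with a common atomless distribution such that every $s$-sketch has factor at least
\[
1+(1-\zeta)\epsilon-8\delta .
\]
\end{theorem}

The large ground set serves only to find $k$ items with similar sketches. If all items receive the same sketch, as they do under the algorithm of \cite{VW}, then $n=k$ suffices.

\textbf{The construction.} Put $R=e^L$, $B=kL$ and $\kappa=\sqrt{R/k}/\delta$, so that $\kappa\le\zeta/200$. Each value $X$ satisfies $\Pr(X>t)=1/t$ for $1\le t\le R$, and its remaining mass $1/R$ is uniform on $[R,2R]$.

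Divide $(1,R]$ into the \emph{cells} $I_l=(t_{l-1},t_l]$, $1\le l\le M$, where $t_l=e^{lL/M}$. Write $\clip(z)=\min\{1,\max\{0,z\}\}$, and define
\[
\chi_l(z)=\clip\Big(\frac{z-t_{l-1}}{|I_l|}\Big),\qquad
\mu_l=\E\chi_l(X)=\frac1{|I_l|}\int_{I_l}\frac{dt}{t}=\frac{L}{M|I_l|}.
\]
Note that $\mu_l\ge1/R$ and $\mu_{l+1}=e^{-L/M}\mu_l$. For $x\in\R_+^n$, let
\[
\sigma_l(x)=\frac1{k\mu_l}\sum_{i=1}^n\chi_l(x_i),\qquad
\psi_l(x)=\clip\Big(\frac{\sigma_l(x)-(1-\delta)}{\delta}\Big),\qquad
\psi(x)=\frac1M\sum_{l=1}^M\psi_l(x).
\]
Thus $\sigma_l$ is a smoothed count of the coordinates above cell $l$, normalized to have mean $1$ for $k$ items. The test $\psi_l$ rises from $0$ to $1$ as this count rises from $1-\delta$ to $1$. With $\|\cdot\|$ denoting the $\ell_1$ norm, set
\begin{equation}\label{eq:f}
\Psi(x)=\max\{\psi(x),\ \clip(\|x\|/B-2)\},\qquad f(x)=\|x\|^d\,\big(1+\epsilon\Psi(x)\big),
\end{equation}
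with the convention $0^0=0$. The second term in $\Psi$ switches the tests off on large inputs, where they would violate subadditivity.

\textbf{Proof of Theorem~\ref{thm:lower}.} The first lemma shows that $f$ is admissible.

\begin{lemma}\label{lem:class}
The function \eqref{eq:f} belongs to $\cC_d$ and has tolerance $1+\epsilon$.
\end{lemma}

Under the true distribution, the last $\delta k$ items trigger almost all the tests.

\begin{lemma}\label{lem:true}
If $|T|=k$ and $|S|=(1-\delta)k$, then $u(T)/u(S)\ge1+\epsilon-49\epsilon\kappa$.
\end{lemma}

For a vector that meets few cells, they trigger few tests.

\begin{lemma}\label{lem:stair}
Let $|T|=k$, and let $y\in\R_+^n$ be supported on $T$. Suppose that at most $s$ cells contain a coordinate of $y$. If $S$ is a uniformly random subset of $T$ of size $(1-\delta)k$, then
\[
\E_Sf(y_S)\ge(1-4\delta-\epsilon D)f(y),\qquad\text{where }D=\kappa+\frac{3s}M+\frac{8s\delta}L .
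\]
\end{lemma}

Consider an $s$-sketch with finite factor. Label each item by the set of cells that contain one of its atoms. There are at most $2^M$ labels, so some set $T$ of $k$ items shares a label. This label has at most $s$ cells, so Lemma~\ref{lem:stair} applies to every realization of $Y_T$. Taking expectations, we find a set $S\subset T$ of size $(1-\delta)k$ with $v(S)\ge(1-b)v(T)$, where $b=4\delta+\epsilon D$.

The lower bound in Lemma~\ref{lem:true} lies in $[1,2]$. Hence \eqref{eq:two} gives
\[
\alpha\ge1+\epsilon-49\epsilon\kappa-2b=1+\epsilon(1-49\kappa-2D)-8\delta .
\]
By \eqref{eq:cond} and the choice of $M$,
\[
49\kappa+2D\le\Big(\frac{51}{200}+\frac6{20}+\frac{16}{50}\Big)\zeta<\zeta .\qquad\qed
\]

\subsection{Functions of Degree Zero with Large Supports}

Theorem~\ref{thm:lower} applies when $s$ is below a constant multiple of $\sqrt k$. For larger $s$ we use a function that is not symmetric, in which auxiliary items select a single test.

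\begin{theorem}\label{thm:large}
There is an absolute constant $c>0$ such that $\alpha_0(k,s)\ge1+c\sqrt k/s$ for all large $k$ and all $s\ge\sqrt k$.
\end{theorem}

\subsection{Functions of Degree One}

Here the hard function is the sum of the $h$ largest coordinates, one of the examples in \cite{VW}. With Pareto values, the true value grows like the square root of the set size. The sketched value is essentially piecewise affine in the set size, with at most $s+1$ pieces.

\begin{theorem}\label{thm:norm}
There is an absolute constant $C$ such that, for all large $k$ and all $s$,
\[
\alpha_1(k,s)\ge(1-Ck^{-2/5})\cosh\Big(\frac{\ln k}{48s}\Big).
\]
\end{theorem}

\section{The Trade-off Between Accuracy and Support Size}\label{sec:trade}

\textbf{Proof of Theorem~\ref{thm:main}: upper bounds.} Recall that $(1-1/k)^{-3}=1+O(1/k)$. For (a), use rule D with $\gamma$ a suitable constant multiple of $\ln k/s$. For (c), use rule A. For (d), use rule B with $m=\lfloor s/2\rfloor-1$.

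For (b), let $\gamma=16\ln k/(ds)$. Use rule C if $\gamma\le1$, and rule A otherwise. In both cases at most $s$ atoms are used and $\rho\le1+\gamma^d$. Since $d^{-d}\le e^{1/e}$, we have $\gamma^d\le24(\ln k/s)^d$. In (a), (b) and (d), the stated range of $s$ lets us absorb the term $O(1/k)$.

\textbf{Proof of Theorem~\ref{thm:main}: lower bounds.} Parts (a) and (e) follow from Theorem~\ref{thm:norm}, using $\cosh x\ge1+x^2/2$, $\cosh x\ge e^x/2$ and $\cC_1\subseteq\cC_d$. In (a), the term $Ck^{-2/5}$ is negligible because $(\ln k/s)^2\ge k^{-2/5}\ln^2k$. Part (d) is Theorem~\ref{thm:large}.

For (b), apply Theorem~\ref{thm:lower} with
\[
\zeta=\frac12,\qquad L=\frac{\ln k}4,\qquad
\delta=\frac1k\Big\lfloor\frac{c_1k\ln k}{s}\Big\rfloor,\qquad
c_1=\min\Big\{\frac1{400},\Big(\frac{2-2^d}{384}\Big)^{1/(1-d)}\Big\}.
\]
For large $k$ we have $c_1\ln k/(2s)\le\delta\le c_1\ln k/s\le c_1$. The second condition in \eqref{eq:cond} holds because $c_1\le1/400$. The first holds for large $k$ because $e^{L/2}=k^{1/8}$ and $\delta\sqrt k\ge c_1k^{1/6}$. Also $8\delta\le8c_1^{1-d}\delta^d\le\epsilon/4$. Therefore
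\[
\alpha_d(k,s)-1\ge\frac\epsilon4\ge\frac{2-2^d}4\Big(\frac{c_1}{24}\Big)^d\Big(\frac{\ln k}s\Big)^d .
\]
For $d\le1/2$, the constant $c_1$ is bounded away from zero, which gives the uniformity.

For (c), let $\zeta=(16000s/\sqrt k)^{1/2}$. We show that $\alpha_0(k,s)\ge2-2\zeta$, which is trivial if $\zeta>1$. Otherwise take $d=0$, $L=2$ and $\delta=\lceil600\sqrt k/\zeta\rceil/k$. Then $\zeta\delta\sqrt k/200\ge3>e$ and $s\delta\le601\zeta/16000\le\zeta/25$. So \eqref{eq:cond} holds and $\delta\le\zeta/25$. Since $\epsilon=1$, the factor is at least $2-\zeta-8\delta\ge2-2\zeta$. \qed

\textbf{Proof of Corollary~\ref{cor:main}.} The first two claims follow from parts (c), (d) and (e), since $\alpha_d\le\alpha_0$. For the upper bound in the display, use rule C with $\gamma=(\alpha-1)^{1/d}/2$.

For the lower bound, let $d<1/2$ and apply Theorem~\ref{thm:lower} with $\zeta=d$, $L=\frac14\ln k$ and $\delta=\lceil k\delta_0\rceil/k$, where
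\[
\delta_0=12\Big(\frac{(1+4d)(\alpha-1)}{2-2^d}\Big)^{1/d}.
\]
Then $\epsilon\ge(1+4d)(\alpha-1)$. Since $2-2^d\ge1-d$, for large $k$ we have $\delta\le2\delta_0\le96e^4(\alpha-1)^{1/d}$. As $\alpha<2$, it follows that $8\delta\le d(\alpha-1)$ once $d\le d_0(\alpha)$. For large $k$, condition \eqref{eq:cond} holds whenever $s\le d\ln k/(200\delta)$. For every such $s$, the factor is at least $1+(1+2d-4d^2)(\alpha-1)>\alpha$. \qed

\textbf{The role of the tolerance.} The hard function in (b) has tolerance $1+\epsilon\le1+(\ln k/s)^d$. The lower bound therefore persists under any fixed tolerance $\eta>1$, once $s/\ln k$ is large enough in terms of $d$ and $\eta$. It does not extend to $\eta=1$. In that case $f((1+\gamma)x)\le(1+\gamma)f(x)$, and the analysis of rule C gives $\rho=1+\gamma$.

\textbf{Use in discrete optimization.} As observed in \cite{VW}, optimizing $v$ in place of $u$ over a subfamily of $\cF_k$ multiplies the approximation ratio by at most the factor of the sketch. For normalized monotone subadditive or submodular $f$, rule B with $m=26k$ makes this loss $1+O(k^{-1/2})$ using $O(k)$ atoms. Our lower bounds concern the approximation of values, and we do not claim that they imply hardness of selecting a best set.

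\section{Conclusion}\label{sec:conc}

Within the ranges of Theorem~\ref{thm:main}, the optimal error of a discretized sketch of a subadditive valuation is determined up to constant factors by $k$, $s$ and the degree. Homogeneity is unnecessary for factors above $2$ and governs the size of the sketch for factors below $2$. It remains open to determine the error for $0<d<1$ when $s$ exceeds $\sqrt k$, and to describe how the exponent changes from $d$ to $2$ when $1-d$ tends to zero together with $\log k/s$.

\appendix
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $V_i$ be independent variables with the law of $Y_i$ conditional on the body. Put
\[
W=\E f(V_S)+p_0\sum_{i\in S}H_i .
\]
Couple so that $V_i=Z_i$ on the body, with $V_i$ drawn afresh on the tail. Then
\[
f(Z_S)\le f(V_S)+\sum_{i\in S}\one\{U_i\le p_0\}f_i(Z_i),
\]
so $w(S)\le W$.

For a lower bound, keep only the outcomes in which at most one item of $S$ is in its tail. If none is, the conditional mean of $f(Z_S)$ is $\E f(V_S)$. If only item $i$ is, the conditional mean is at least $H_i$. Hence $w(S)\ge(1-p_0)^kW\ge(1-1/k)W$.

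The argument uses the tail laws only through the means $H_i$. So $v(S)$ also lies in $[(1-1/k)W,W]$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Order the items of $S$. Write $V_{\le j}$, $V_{<j}$ and $V_{>j}$ for the corresponding restrictions of $V_S$. Let $F=f(V_S)$ and $G=F-f^*(V_S)\ge0$. Fix $t>0$, and let $\iota$ be the first $j$ with $f(V_{\le j})>t$. If $G>2t$, then $\iota$ exists and
\[
F\le f(V_{<\iota})+f_\iota(V_\iota)+f(V_{>\iota})\le t+f^*(V_S)+f(V_{>\iota}),
\]
so $f(V_{>\iota})>t$. The event $\{\iota=j\}$ is independent of $V_{>j}$. By monotonicity,
\[
\Pr(G>2t)\le\sum_j\Pr(\iota=j)\Pr(f(V_{>j})>t)\le\Pr(F>t)^2 .
\]
With $F'$ an independent copy of $F$, we conclude that
\[
\E G^2=\int_0^\infty8t\,\Pr(G>2t)\,dt\le4\,\E[\min\{F,F'\}^2]\le4\,\E[FF']=4(\E F)^2 .\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:body}}

We omit the argument $S$ from $u$ and $w$. Under rules A, B and C we have $Z_i\le X_i$, so $w\le u$. Under rules A and B we can write $Z_i=q_i(r(U_i))$, where $r$ fixes $(0,p_0]$ and rounds other points up to the next $p_j$, or to $1$ if there is none.

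\textbf{Rule A.} Let $U,U'$ be independent and uniform. For $p\in[p_j,p_{j+1})$ with $0\le j<J$,
\[
\Pr\big(\min\{r(U),r(U')\}\le p\big)=1-(1-p_j)^2=p_{j+1}>p .
\]
It follows that this probability is at least $\min\{p,p_J\}$ for every $p<1$. So the maximum of two independent copies of $Z_i$ stochastically dominates $X_i'=X_i\one\{U_i\le p_J\}$. Using $f(x\vee y)\le f(x)+f(y)$,
\[
2w\ge\E f(X'_S)\ge p_J^{\,k}\,\E[f(X_S)\mid U_i\le p_J\text{ for all }i\in S]\ge(1-1/k)u .
\]
The last step holds because the conditioning stochastically increases every $X_i$.

\textbf{Rule B.} Let $\bar r$ fix $(0,p_0]$ and map $(p_{j-1},p_j]$ to $p_{j-1}$. Put $\bar Z_i=q_i(\bar r(U_i))\ge X_i$ and $\bar w=\E f(\bar Z_S)$. Then $u\le\bar w<\infty$. We compare $\bar w$ with $w$ by writing $f=f^*+(f-f^*)$.

The bin lengths are $\pi_j=b\min\{j,2m+1-j\}^3$, where
\[
b=\frac{2(1-p_0)}{m^2(m+1)^2}\le\frac2{m^4}.
\]
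For $j\le m$ we have $p_j\ge p_0+bj^4/4\ge p_0^{1/4}(bj^4/4)^{3/4}$, and hence
\[
\frac{\pi_j}{p_j}\le\Big(\frac{64b}{p_0}\Big)^{1/4}\le\beta:=\frac{4\sqrt k}m .
\]
The same bound holds for $j>m$, since then $\pi_j\le\pi_m$ and $p_j\ge p_m$. Thus $p_{j-1}\ge(1-\beta)p_j$ for all $j$.

Let $I$ be an initial segment of $(0,1]$. The probabilities of $r(U)\in I$ and $\bar r(U)\in I$ are either equal, or equal to $p_{j-1}$ and $p_j$ for some $j$. Consequently
\[
\Pr(f_i(Z_i)>t)\ge(1-\beta)\Pr(f_i(\bar Z_i)>t)\qquad\text{for all }t .
\]
For $a_i\in[0,1]$, the function $\theta\mapsto1-\prod_i(1-\theta a_i)$ is concave on $[0,1]$ and vanishes at $0$. So the same inequality holds for the maxima $f^*(Z_S)$ and $f^*(\bar Z_S)$. Integrating over $t$ gives
\begin{equation}\label{eq:max}
\E f^*(\bar Z_S)-\E f^*(Z_S)\le\beta\,\E f^*(\bar Z_S)\le\beta\bar w .
\end{equation}

Next, let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The laws of $r(U)$ and $\bar r(U)$ agree on $(0,p_0)$. At $p_j$ they have masses $\pi_j$ and $\pi_{j+1}$, where $\pi_0=\pi_{2m+1}=0$. Their squared distance is therefore
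\[
\sum_{j=0}^{2m}(\sqrt{\pi_{j+1}}-\sqrt{\pi_j})^2
=2b\sum_{j=1}^m\big(j^{3/2}-(j-1)^{3/2}\big)^2
\le\frac94\,b\,m(m+1)\le\frac9{2m^2}.
\]
Since $\mathsf H^2$ is subadditive over products, the two product laws on $S$ satisfy $\mathsf H\le\sqrt{9k/2}/m$. The Cauchy--Schwarz inequality gives
\[
|\E_Pg-\E_Qg|\le\mathsf H(P,Q)\big(\|g\|_{L^2(P)}+\|g\|_{L^2(Q)}\big).
\]
Apply this to $f-f^*$, viewed as a function of the rounded quantiles. By Lemma~\ref{lem:moment}, its two expectations differ by at most $\mathsf H\cdot(2\bar w+2w)\le9\sqrt k\,\bar w/m$. Adding \eqref{eq:max}, we get $\bar w-w\le13\sqrt k\,\bar w/m$. As $m\ge26\sqrt k$, this yields $u\le\bar w\le(1+26\sqrt k/m)w$.

\textbf{Rule C.} Let $a=(1+\gamma)^{-J}$, so that $a^d\le k^{-4}$. Then $X_i\le Z_i+\gamma Z_i+a\tau_i$, and hence
\[
u\le(1+\gamma^d)w+k^{-4}\sum_{i\in S}f_i(\tau_i).
\]
For $i\in S$ we have $p_0f_i(\tau_i)\le\E f_i(X_i)\le u$. The last term is therefore at most $u/k$.

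\textbf{Rule D.} Here $f$ is convex and homogeneous. If $f_i\equiv0$, then $f$ does not depend on coordinate $i$, so we may assume that $\E X_i<\infty$ for all $i$. Jensen's inequality gives $w\le u$.

Fix an item and drop its index. Write $Z=z(U)$, where $z$ is nonincreasing, and put $K(t)=\int_0^tq$ and $K_Z(t)=\int_0^tz$. These functions agree on $[0,p_0]$ and at all cut points. Let $(p,p')$ be one of the intervals, and let $o$ be the oscillation of $q$ on it. For $t\in[p,p']$,
\[
K(t)-K_Z(t)\le(p'-p)\,o,\qquad\text{where }p'-p\le\min\{\gamma p,1\}.
\]
We have $q(U)>x$ if and only if $U<\Pr(X>x)$. By the choice of cuts, one of two cases holds on $(p,p')$.
\begin{itemize}
\item $o\le\gamma\inf q$. Then the difference is at most $\gamma^2p\inf q\le\gamma^2K(p)$.
\item $o\le k^{-4}\tau$. Then the difference is at most $k^{-2}K(p_0)\le k^{-2}K(p)$.
\end{itemize}
Since $K(p)=K_Z(p)\le K_Z(t)$, we obtain $K\le\Lambda K_Z$ with $\Lambda=1+\gamma^2+k^{-2}$. Hence, for every $x$,
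\[
\E(X-x)_+=\max_{t\in[0,1]}\{K(t)-tx\}\le\max_{t\in[0,1]}\{\Lambda K_Z(t)-tx\}=\E(\Lambda Z-x)_+ .
\]
This is equivalent to $\E\phi(X)\le\E\phi(\Lambda Z)$ for all nondecreasing convex $\phi$ \cite[Section~4.A]{SS}. Replacing the independent coordinates one at a time gives
\[
u\le\E f(\Lambda Z_S)=\Lambda w\le(1+\gamma^2)w/(1-1/k).\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:class}}

The function $\Psi$ is continuous, symmetric and monotone, with values in $[0,1]$. Hence $f$ is symmetric and monotone, $f(0)=0$, and for $\theta\in(0,1]$,
\[
\frac{\theta f(x)}{1+\epsilon}\le\theta^d\|x\|^d\le f(\theta x)\le\theta^df(x).
\]
It remains to prove subadditivity. The cells are disjoint, so $\sum_l|I_l|(\chi_l(z+z')-\chi_l(z))\le z'$ for $z,z'\ge0$. Using $\mu_l=L/(M|I_l|)$,
\[
\psi(x+y)-\psi(x)\le\frac1{\delta kL}\sum_i\sum_l|I_l|\big(\chi_l(x_i+y_i)-\chi_l(x_i)\big)\le\frac{\|y\|}{\delta B}.
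\]
The same bound holds for the second term of $\Psi$, and therefore for $\Psi$.

Let $a=\|x\|\ge b=\|y\|>0$. Then
\[
f(x+y)-f(x)=(1+\epsilon\Psi(x))\big((a+b)^d-a^d\big)+\epsilon(a+b)^d\big(\Psi(x+y)-\Psi(x)\big).
\]
By concavity, $(a+b)^d-a^d\le(2^d-1)b^d$. If $a\ge3B$, then $\Psi(x)=1$ and the second term vanishes. Otherwise $a+b\le6B$, and the second term is at most
\[
\epsilon(6B)^d\min\{1,b/(\delta B)\}\le\epsilon(6/\delta)^db^d .
\]
Since $2^d-1+(6/\delta)^d\le2^d(6/\delta)^d=(12/\delta)^d$, in both cases
\[
f(x+y)-f(x)\le\big(2^d-1+\epsilon(12/\delta)^d\big)b^d=b^d\le f(y).\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:true}}

The variables $\sigma_l(X_T)$ and $\sigma_l(X_S)$ have means $1$ and $1-\delta$. Since $\chi_l$ takes values in $[0,1]$, both have variance at most $1/(k\mu_l)\le R/k$. It follows that
\begin{equation}\label{eq:tests}
\E\psi(X_T)\ge1-\kappa,\qquad\E\psi(X_S)\le\kappa .
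\end{equation}
Let $A=\E\|X_T\|^d$. Harris's inequality \cite{Harris} states that two coordinatewise nondecreasing functions of independent variables have nonnegative covariance. Applied to $\|X_T\|^d$ and $\Psi(X_T)$, it gives
\[
u(T)\ge A\big(1+\epsilon(1-\kappa)\big).
\]

To bound $u(S)$, integrate the tail of $X$ to get $1+L\le\E X\le2+L$ and $\E X^2\le5R$. Thus $B\le\E\|X_T\|\le2B$ and $\E\|X_S\|\le2B$, and both norms have variance at most $5kR$. By Chebyshev's inequality,
\[
\Pr(\|X_T\|<B/2)\le\frac{20kR}{B^2}\le\frac{5R}k\le\frac12 .
\]
Therefore $A\ge\frac12(B/2)^d\ge(2B)^d/8$.

Let $\xi=(\|X_S\|/B-2)_+$. Then $\E\xi\le\sqrt{5kR}/B\le\kappa$, because $L\ge2$ and $\delta\le1/2$. We have $\|X_S\|^d\le(2B)^d(1+\xi)$ and $\Psi(X_S)\le\min\{1,\psi(X_S)+\xi\}$. By \eqref{eq:tests},
\[
\E\big[\|X_S\|^d\Psi(X_S)\big]\le(2B)^d\,\E[\psi(X_S)+2\xi]\le24\kappa A .
\]
Also $\E\|X_S\|^d\le A$, so $u(S)\le A(1+24\epsilon\kappa)$. Finally, since $\epsilon\le1$,
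\[
\frac{u(T)}{u(S)}\ge(1+\epsilon-\epsilon\kappa)(1-24\epsilon\kappa)\ge1+\epsilon-49\epsilon\kappa .\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:stair}}

We may assume that $y\ne0$. We first prove that
\begin{equation}\label{eq:drop}
\E_S[\psi(y)-\psi(y_S)]\le D .
\end{equation}
Call a cell \emph{empty} if it contains no coordinate of $y$. For an empty cell $l$, every $\chi_l(y_i)$ is $0$ or $1$. Hence $\sigma_l(y)=N_l/(k\mu_l)$, where $N_l=|\{i:y_i>t_l\}|$.

The empty cells form at most $s+1\le2s$ runs of consecutive indices. Along a run, $N_l$ is constant, so $\sigma_l(y)$ is multiplied by $e^{L/M}$ at each step. The interval $(1-\delta,1/(1-\delta))$ has logarithmic length at most $4\delta$. Each run therefore has at most $1+4\delta M/L$ indices with $\sigma_l(y)$ in this interval. Call these indices, and those of the nonempty cells, \emph{exceptional}. There are at most $3s+8s\delta M/L$ of them, and each has $\psi_l(y)-\psi_l(y_S)\le1$.

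Let $l$ be any other index. If $\sigma_l(y)\le1-\delta$, then $\psi_l(y)=\psi_l(y_S)=0$. Otherwise $\sigma_l(y)\ge1/(1-\delta)$, and in particular $N_l\ge k/R$. The number $N_l'$ of items $i\in S$ with $y_i>t_l$ is hypergeometric, with mean $(1-\delta)N_l$ and variance at most $\delta(1-\delta)N_l$. So $\Gamma=N_l'/((1-\delta)N_l)$ has mean $1$ and variance at most $1/N_l\le R/k$. Moreover,
\[
\sigma_l(y_S)=(1-\delta)\sigma_l(y)\,\Gamma\ge\Gamma .
\]
It follows that $\E_S[1-\psi_l(y_S)]\le\E|1-\Gamma|/\delta\le\kappa$. Averaging over $l$ proves \eqref{eq:drop}.

Now let $\theta=\|y_S\|/\|y\|$, so that $\E_S\theta=1-\delta$. For every $z\ge0$ we have
\[
\clip(z-2)-\clip(\theta z-2)\le3(1-\theta).
\]
This is immediate for $z\le3$, and the case $z>3$ reduces to $z=3$ by monotonicity. Together with \eqref{eq:drop}, it gives $\E_S[\Psi(y)-\Psi(y_S)]\le D+3\delta$. Since $\theta^d\ge\theta$,
\begin{align*}
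f(y)-f(y_S)&\le\|y\|^d\Big((1-\theta)\big(1+\epsilon\Psi(y_S)\big)+\epsilon\big(\Psi(y)-\Psi(y_S)\big)\Big)\\
&\le f(y)\Big(1-\theta+\epsilon\big(\Psi(y)-\Psi(y_S)\big)\Big).
\end{align*}
Taking expectations and using $\epsilon\le1$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:large}}

Take $2k$ \emph{ordinary} items with values uniform on $[0,1]$. Let $N_t(x)$ count the ordinary coordinates of $x$ above $t$. Put $t_l=\frac14+\frac l{4s}$ for $0\le l\le2s$, and $r_l=\lceil(k-1)(1-t_l)\rceil$. For each $l\in[2s]$, add two \emph{selector} items $l^-$ and $l^+$ with deterministic value $1$, and give them the tests
\[
\psi_{l^-}(x)=\one\{N_{t_{l-1}}(x)\ge r_l\},\qquad\psi_{l^+}(x)=\one\{N_{t_l}(x)\ge r_l\}.
\]
Define
\[
f(x)=\one\{x\ne0\}+\max_{\text{selectors }a}\one\{x_a>0\}\,\psi_a(x).
\]
This function is monotone, vanishes at $0$ and lies in $[1,2]$ elsewhere. Hence $f\in\cC_0$.

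Consider an $s$-sketch with finite factor $\alpha$. Each ordinary item has atoms in at most half of the $2s$ intervals $(t_{l-1},t_l]$. So for some $l$, at least $k$ ordinary items have no atom in the $l$th interval. Let $S$ consist of $k-1$ of them, and put $S^\pm=S\cup\{l^\pm\}$.

The two tests agree on $Y_S$. Let $g$ be their common mean, let $b=\Pr(Y_S\ne0)$, and let $a_\pm=\Pr(Y_{l^\pm}>0)$. By independence,
\[
v(S^\pm)=b+a_\pm(1-b+g).
\]
Also $v(\{l^\pm\})=a_\pm$ and $u(\{l^\pm\})=1$, so \eqref{eq:two} gives $a_-\le\alpha a_+$. Hence $v(S^-)\le\alpha v(S^+)$. A second application of \eqref{eq:two} gives $u(S^-)/u(S^+)\le\alpha^2$.

On the other hand, differentiating the binomial tail in its success probability gives
\[
u(S^-)-u(S^+)=\int_{1-t_l}^{1-t_{l-1}}(k-1)\,\Pr\big(\Bin(k-2,p)=r_l-1\big)\,dp .
\]
In this range, $p\in[\frac14,\frac34]$ and $|r_l-1-(k-2)p|\le2+k/(4s)\le\sqrt k$. By Stirling's formula, the probability in the integrand is at least $c'/\sqrt k$ for an absolute constant $c'>0$. The interval has length $1/(4s)$, and $u(S^+)\le2$. Therefore $\alpha^2\ge1+c'\sqrt k/(16s)$. Since $\sqrt k/s\le1$, the theorem follows. \qed

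\subsection{Proof of Theorem~\ref{thm:norm}}

Let $h=\lceil k^{4/5}\rceil$ and $\xi=\sqrt{2/h}$. Let $f\in\cC_1$ be the sum of the $h$ largest coordinates, so that
\[
f(x)=\int_0^\infty\min\{h,|\{i:x_i>t\}|\}\,dt .
\]
For independent nonnegative integrable $V_i$, define
\[
W_V(S)=\int_0^\infty\min\Big\{h,\sum_{i\in S}\Pr(V_i>t)\Big\}dt=\min_{z\ge0}\Big\{hz+\sum_{i\in S}\E(V_i-z)_+\Big\}.
\]
The two expressions agree because the sum of the tail probabilities is nonincreasing in $t$. We use the estimate
\begin{equation}\label{eq:proxy}
(1-\xi)W_V(S)\le\E f(V_S)\le W_V(S).
\end{equation}
Estimates of this kind are known \cite{Yan,Liu}, and we include the short proof. The upper bound is Jensen's inequality. For the lower bound, let $N$ be a sum of independent Bernoulli variables with $\E N=\mu$. It suffices to show that $\E\min\{h,N\}\ge(1-\xi)\min\{h,\mu\}$. By lowering the success probabilities we may assume that $\mu\le h$, and we then need $\E(N-h)_+\le\xi\mu$. If $\mu\ge h/2$, then $\E(N-h)_+\le\sqrt\mu\le\xi\mu$. If $\mu<h/2$, then $(N-h)_+\le(N-\mu)^2/(4(h-\mu))$ gives $\E(N-h)_+\le\mu/(2h)\le\xi\mu$.

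Let every item satisfy $\Pr(X_i>t)=t^{-2}$ for $t\ge1$. Then $\E X_i=2$, and $W_X(S)=2\sqrt{h|S|}$ whenever $|S|\ge h$.

Consider an $s$-sketch with factor $\alpha$. We may assume that $\alpha\le k$, since otherwise the claimed bound holds. As $f$ is homogeneous, we may multiply all $Y_i$ by a common constant so that $v\le u\le\alpha v$ on $\cF_k$. In particular $\E Y_i\le2$.

The functions $\phi_i(z)=\E(Y_i-z)_+$ are $1$-Lipschitz and take values in $[0,2]$. The set of all such functions on $[0,2k]$ is totally bounded in the supremum norm. So if $n$ is large enough in terms of $k$, there are $k$ items, say $1,\dots,k$, with $|\phi_i-\phi_1|\le k^{-2}$ on $[0,2k]$. For real $j\in[h,k]$, put
\[
\omega(j)=\min_{z\ge0}\{hz+j\phi_1(z)\}.
\]
The minima defining $\omega(j)$ and $W_Y([j])$ are attained in $[0,2k]$. Hence $|\omega(j)-W_Y([j])|\le1/k$ for integer $j$. Applying \eqref{eq:proxy} to both $X$ and $Y$, we get for integer $j\in[h,k]$ that
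\[
\frac{1-\xi}{\alpha}\,2\sqrt{hj}-\frac1k\le\omega(j)\le\frac{2\sqrt{hj}}{1-\xi}+\frac1k .
\]
Since $2\sqrt{hj}/\alpha\ge2h/k$, the additive terms are relative errors of order $1/h$. As $\omega$ is nondecreasing, passing to real $j$ costs another relative error of order $1/h$. Thus
\begin{equation}\label{eq:omega}
\frac{1-O(\xi)}\alpha\le\frac{\omega(j)}{2\sqrt{hj}}\le1+O(\xi)\qquad\text{for all real }j\in[h,k].
\end{equation}

The minimum defining $\omega(j)$ is attained at $0$ or at an atom of $Y_1$. So $\omega$ is the minimum of at most $s+1$ affine functions. It is therefore affine on some interval $[j_0e^{-\ell/2},j_0e^{\ell/2}]\subseteq[h,k]$, where
\[
\ell=\frac{\ln(k/h)}{s+1}\ge\frac{\ln k}{12s}
\]
for large $k$. On this interval, $\omega(j)/\sqrt j=aj^{-1/2}+bj^{1/2}$ for constants $a,b$. The average of this expression at the two endpoints is $\cosh(\ell/4)$ times its value at $j_0$. By \eqref{eq:omega}, $\alpha\ge(1-O(\xi))\cosh(\ell/4)$. Since $\xi=O(k^{-2/5})$, the theorem follows. \qed

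\end{document}
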